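# THE SAMPLE COMPLEXITY OF EXPLORATION UNDER BOUNDED JACOBIAN ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient penalty on a world model expresses the belief that the transition law is smooth on average over the states an agent visits. The theory of continuous reinforcement learning typically assumes smoothness at every state. We determine what the weaker belief is worth. Suppose that states have dimension $d$ and that the mean squared sensitivity of the transition law is bounded under every policy. We show that a near-optimal policy can then be learned with sample complexity polynomial in the horizon, with no Lipschitz or coverage assumption. The optimal number of episodes for accuracy $\varepsilon$ is $\varepsilon^{-\Theta(d^2)}$. The exponent is only $d+2$ for Lipschitz dynamics, and it is also $d+2$ for our class when a simulator is available. More generally, if the $p$-th moment of the sensitivity is at most $L^p$, the optimal exponent of $L$ is $\Theta(d+d^2/p)$. The lower bound holds for every algorithm, with two actions, a logarithmic horizon and infinitely differentiable densities. It is obtained by embedding a small-memory interactive proof in the dynamics.

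## 1 INTRODUCTION

A smoothness assumption does two jobs in reinforcement learning. It lets a transition observed at one state inform the model at nearby states. It also tells the agent when a region has been explored, because nothing very different can lie between the states already seen. A Lipschitz bound does both jobs, and gives a sample complexity of order $\varepsilon^{-(d+2)}$ (Sinclair et al., 2019).

Gradient penalized latent dynamics (GPLD; Anonymous, 2026; Sonigra & Kumar, 2026) rests on a weaker premise. It penalizes finite differences of the transition law, or in the limit its Jacobian, averaged over directions and over visited states. Steep regions are allowed if they are rarely entered. The method improves sample efficiency in experiments, but its planning guarantee concerns finite state spaces and assumes that the data already covers the policy being evaluated. This leaves open whether an agent that must collect its own data can learn from smoothness on average, and at what cost. We answer both questions, up to absolute constants in the exponent.

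**Contributions.**

1. **Exploration from average smoothness alone** (Sections 2 and 3). Whereas the general guarantees with polynomial horizon dependence require uniformly smooth Bellman backups (Maran et al., 2024) or a Sobolev order above half the dimension (Hu & Simchi-Levi, 2026), we need only first differences that are small in expectation. The dynamics may be discontinuous.
2. **A matching quadratic exponent** (Section 4). In contrast to the exponents linear in $d$ that hold for Lipschitz dynamics (Sinclair et al., 2019; Long et al., 2026), every algorithm needs an exponent of order $d+d^2/p$. This is the main result.
3. **The source of the cost** (Section 5). Complementing results showing that average smoothness is essentially free in regression (Hanneke et al., 2023), we show that the quadratic term needs online exploration, a growing horizon and averaging over neighbors. Removing any one of them makes the exponent linear.

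Earlier work, and the ideas borrowed from it, are reviewed in Appendix A.

## 2 MEASURING SMOOTHNESS ALONG TRAJECTORIES

**Setting.** States lie in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, there are $A$ actions, and an episode has $H$ steps. The first state has a known law $\nu$. At step $h$ the agent chooses $a_h$, moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ and receives $r_h(s_{h+1})\in[0,1]$. The functions $r_h$ are known and measurable, and the kernels are unknown. Policies may be randomized and depend on the history. A policy $\pi$ is $\varepsilon$-optimal if its expected total reward $V^\pi$ is at least $V^\star-\varepsilon$, where $V^\star=\sup_\pi V^\pi$. Throughout, $p\in[1,\infty)$ and $L\ge1$, and TV is total variation distance.

**Two forms of the energy.** The first form uses finite differences and requires no densities.

**Assumption 1** (Finite-difference energy). For every policy $\pi$, step $h$ and radius $\rho\in(0,1]$, with $v$ independent and uniform on $[-\rho,\rho]^d$,
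$$\mathbb E_\pi\,\mathbb E_v\ \mathrm{TV}\big(P_h(\cdot\mid s_h+v,a_h),\,P_h(\cdot\mid s_h,a_h)\big)^p\le (L\rho)^p. \tag{1}$$

For $p=2$ this bounds the population version of GPLD's finite-difference penalty, with TV as the distance between rows. Kernels that are Lipschitz in TV satisfy it for every $p$. For $p=1$ it also allows jumps, such as those caused by contact. It is enough that the kernel is Lipschitz along segments avoiding some set, and that every policy comes within $\rho$ of that set with probability $O(\rho)$.

The second form uses gradients.

**Assumption 2** (Jacobian energy). The laws $\nu$ and $P_h$ have densities that are continuously differentiable in their state arguments, $\mathbb E|\nabla\log\nu(s_1)|^p\le L^p$, and for every $\pi$ and $h$,
$$\mathbb E_\pi\big|\nabla_{(s,s')}\log P_h(s_{h+1}\mid s_h,a_h)\big|^p\le L^p. \tag{2}$$

**Lemma 1.** *Assumption 2 with constant $L$ implies Assumption 1 with constant $3\sqrt d\,L$.*

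The proof is in Appendix B.1. Our upper bound needs only Assumption 1, and our hard instances satisfy both assumptions.

**Why both arguments are differentiated.** A bound on $\nabla_s$ at visited states would not suffice. Place the nodes of a binary tree in disjoint regions, keep the kernel constant on each region, and let one unknown leaf lead to a reward. Then $\nabla_sP_h$ vanishes along every trajectory, yet finding the leaf takes $\Omega(2^H)$ episodes.

## 3 LEARNING A WORLD MODEL WITHOUT COVERAGE

**Theorem 1** (Upper bound). *Under Assumption 1, for $\varepsilon,\zeta\in(0,1/2]$, the procedure below returns an $\varepsilon$-optimal policy with probability at least $1-\zeta$. It uses at most*
$$C_d\,(AHL/\varepsilon)^{C(d+d^2/p)}\log(1/\zeta)$$
*episodes, where $C$ is absolute and $C_d$ depends only on $d$. With the other parameters fixed, the number of episodes is $O(L^{5d+2d^2/p})$.*

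**Two resolutions.** Set
$$\gamma=\frac{\varepsilon}{4H^2},\qquad n_0=\Big\lceil \frac{16\cdot2^{d/p}HL}{\gamma}\Big\rceil,\qquad J=\Big\lfloor\frac{8H^2An_0^d}{\gamma}\Big\rfloor+1,\qquad n=\lceil n_0J^{1/p}\rceil .$$
A grid of side $1/n_0$ already approximates the dynamics under each policy. We use it only in the analysis, to show that $J$ exploration policies suffice. The approximation errors of these policies may all fall in the cells that some other policy visits. The model therefore pools data on a finer grid, of side $1/n$, with $N=n^d$ cells.

**The procedure.** A *cell policy* chooses its action deterministically from the step and the current cell. The *outcome* $o$ of a step is the next cell together with a Bernoulli variable whose mean is the reward received. Put
$$\tau=\frac{\gamma}{16HAJ},\qquad R=\big\lceil2\tau^{-2}\big(2N^2+\log(JHA/\zeta)\big)\big\rceil .$$

Maintain arrays $\widehat Q_{h,a}(c,o)$ indexed by cells and outcomes, initially zero. The model $\widehat P_h(\cdot\mid c,a)$ is the row $\widehat Q_{h,a}(c,\cdot)$ normalized, and is arbitrary if that row is zero. Let $\widehat\mu_h(c)=\sum_o\widehat Q_{h,1}(c,o)$. Let $\widehat d_h^\pi$ be the law of the cell at step $h$ under $\pi$ in the model. Repeat the following at most $J$ times.

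1. Find a cell policy $\pi$ such that $\sum_c(\widehat d^\pi_h(c)-\widehat\mu_h(c))_+>\gamma$ for some $h$. If there is none, stop.
2. For each pair $(h,a)$, run $R$ episodes that follow $\pi$ before step $h$ and then play $a$. Add the empirical law of the cell and outcome at step $h$ to $\widehat Q_{h,a}$.

Return an optimal cell policy of $\widehat P$. The proof, in Appendix B.2, also shows that the model's $H$-step rollouts are within $\varepsilon/H$ in TV of the true outcome sequence, for all cell policies at once.

## 4 HIDING A POLICY IN SMOOTH DYNAMICS

The fine grid has about $L^{d+d^2/p}$ cells, although about $L^d$ cells describe a near-optimal policy. No algorithm avoids an exponent of this order.

**Theorem 2** (Lower bound). *For $d\ge2$ and $p\in[1,\infty)$ there is $L_0(d,p)$ with the following property. Let $L\ge L_0$, $\varepsilon\in(0,1/4]$, $\Lambda=L\varepsilon^{-1/p}$ and $H\ge20d^4\log_2\Lambda$. There is a finite family of two-action MDPs with $C^\infty$ densities, sharing their rewards and initial law, that satisfy Assumptions 1 and 2 with constant $L$. Any algorithm that uses at most*
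$$\Lambda^{\,d/7+d^2/(400p)}$$
*episodes returns an $\varepsilon$-optimal policy with probability at most $1/4$ on some member of the family.*

Combining the two theorems gives the order of the exponent.

**Corollary 1.** *Take $d\ge2$, $A=2$ and $H=\lceil20d^4\log_2\Lambda\rceil$. Under either assumption, the minimax number of episodes for success probability $2/3$ is*

- *$L^{\Theta(d+d^2/p)}$ as $L\to\infty$, for fixed $\varepsilon\le1/4$;*
- *$\varepsilon^{-\Theta(d^2)}$ as $\varepsilon\to0$, for $p=2$ and fixed $L\ge L_0$.*

*The constants in $\Theta$ are absolute.*

The idea is as follows. A gradient of size $L$ lets the state store one of $L^{\Theta(d)}$ configurations. With this memory we run a test that an uninformed agent soon fails. After failing, it can pass again only through an accident of probability $L^{-\Omega(d)}$, whatever policy it follows. On so rare an event the energy bound permits a gradient of size $L^{1+\Omega(d/p)}$, which resolves $L^{\Omega(d+d^2/p)}$ cells. We record the accident in a secret subset of those cells and later withhold the reward. Appendix C contains the proofs.

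### 4.1 A GAME IN WHICH ERRORS PERSIST

Let $m=4d$ and $\Delta=3m^2$. Let $\mathbb F$ be a field whose size $q\ge2\Delta$ is a power of two, and fix distinct $t_1,\dots,t_\Delta\in\mathbb F$. The secret is a polynomial $f$ in
$$\mathcal F=\{f\in\mathbb F[Y_1,Y_2,Y_3]:\ \text{degree}<m\text{ in each variable},\ f(0)=0\},$$
a space of dimension $m^3-1$.

A *claim* is a pair $(y,z)\in\mathbb F^3\times\mathbb F$, and it is true if $f(y)=z$. A *table* is an $m\times m$ array of claims. Every entry of table $0$ is $(0,0)$. Tables $1,\dots,m$ are then written one entry at a time. Entry $(i,k)$ is produced from the claims $(y_1,z_1),\dots,(y_m,z_m)$ in **row $k$** of the preceding table, as follows.

1. The environment draws $y_{m+1}$ uniformly from $\mathbb F^3$. Let $\Gamma:\mathbb F\to\mathbb F^3$ be the curve of degree at most $m$ with $\Gamma(t_l)=y_l$ for $l\le m+1$.
2. The agent chooses $z_{m+1},\dots,z_\Delta\in\mathbb F$, one bit per move. Let $g$ be the polynomial of degree less than $\Delta$ with $g(t_l)=z_l$ for $l\le\Delta$.
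3. The environment draws $t$ uniformly from $\mathbb F\setminus\{t_1,\dots,t_m\}$ and writes the claim $(\Gamma(t),g(t))$.

The environment's draws are independent of the past, and the rules do not involve $f$.

A row is *clean* if all its claims are true. A table is *good* if at least $m/2$ of its rows are clean. A *recovery* is a move that completes a good table whose predecessor is not good.

**Lemma 2.**

*(a) An agent that knows $f$ can make every claim true.*

*(b) For every $f$ and every agent, a recovery occurs with probability at most $m2^m(6m^2/q)^{m^2/4}$.*

*(c) If $f$ is uniform on $\mathcal F$ and independent of the play, all tables are good with probability at most $2^{m^2}(3m/q)^{m^3/2}$.*

The game stores the last completed table, the table being written, $y_{m+1}$ and the agent's message. These take at most $11m^2$ field elements, and the move number determines what is written next. So there are at most $q^{11m^2}$ *configurations*. Given $f$, two consecutive configurations determine whether a move is a recovery.

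Up to constants, the bound in (b) is the power $-1/44$ of the number of configurations, whereas the bound in (c) is the power $-m/22$. The construction depends on the first power staying fixed while the second grows with $d$.

### 4.2 FROM THE GAME TO A TRANSITION DENSITY

Write $s=(x,u)\in\mathbb T^{d_1}\times\mathbb T^{d_2}$, with $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. The part $x$ will hold the configuration, and $u$ will hold a hidden mark. Let $n_x=\lfloor\Lambda/\log^2\Lambda\rfloor$, and let $q$ be the largest power of two with $q^{11m^2}\le n_x^{d_1}/4$. Put
$$\eta=q^{-m^2/4},\qquad n_u=\lceil n_x\eta^{-1/p}\rceil,\qquad U=n_u^{d_2},\qquad K=\lfloor\eta U\rfloor. \tag{3}$$

**Smooth grids.** Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise, and define
$$\varphi(t)=\frac{\theta(2/3-|t|)}{\theta(2/3-|t|)+\theta(|t|-1/3)}.$$
Both $\varphi$ and $\varphi^{1/p}$ are smooth. The function $\varphi$ equals $1$ on $[-\frac13,\frac13]$ and vanishes outside $[-\frac23,\frac23]$, and its integer translates sum to $1$.

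For $c\in\mathbb Z_{n_x}^{d_1}$ and $j\in\mathbb Z_{n_u}^{d_2}$, define the periodic partitions of unity
$$\psi_c(x)=\prod_l\varphi(n_xx_l-c_l),\qquad \chi_j(u)=\prod_l\varphi(n_uu_l-j_l).$$
Let $e_c$ be the density proportional to $\prod_l\varphi(2(n_xx_l-c_l))$. Then $\psi_c=1$ on the support of $e_c$.

Give each configuration its own *code* $c$ with $0\le c_1\le n_x/4$. Let $e_\circ$ be the density proportional to $\varphi(6(x_1-5/8))$. Its support lies in $\{1/2<x_1<3/4\}$, where $\psi_c=0$ for every code. The *idle law* draws $x\sim e_\circ$ and $u$ uniformly.

**The instances.** An instance is specified by $f\in\mathcal F$ and by centers $b_1,\dots,b_K\in\mathbb Z_{n_u}^{d_2}$. Let $B$ be the set of grid points within $\ell_\infty$ distance $1$ of a center.

With probability $4\varepsilon$ an episode is *active*. It then starts with $x\sim e_{c_0}$, where $c_0$ codes the initial configuration, and with $u$ uniform. Otherwise it starts from the idle law.

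Let $H_0-1$ be the number of moves of the game. Each step $h\le H_0$ from $(x,u)$ begins by drawing $c$ with probability $\psi_c(x)$ and, independently, $j$ with probability $\chi_j(u)$. If $c$ is not a code, the next state has the idle law. Otherwise the step continues as follows.

- **For $h<H_0$.** Make move $h$ of the game from $c$ to $c'$, using the action as the agent's bit if one is due. The step is *marked* if $j\in B$ or the move is a recovery. If it is marked, let $j'=b_i$ for a uniform index $i\le K$. If not, let $j'$ be a uniform grid point. Draw $x'\sim e_{c'}$ and $u'\sim U\chi_{j'}$.
- **For $h=H_0$.** If the completed table in $c$ is good and $j\notin B$, draw $x'\sim e_{c_0}$ and $u'$ uniformly. Otherwise use the idle law.

All later steps use the idle law. The only reward is $r_{H_0}(s')=\mathbf 1\{x'_1\notin[1/2,3/4]\}$. Every transition density is a finite sum of products of smooth functions.

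After a marked step the next $j$ lies in $B$, so the mark persists. Hence **an episode is rewarded only if all its tables are good.**

## 5 WHERE DOES THE QUADRATIC TERM COME FROM?

Three features of the problem are each needed for Theorem 2. The proof is in Appendix B.3.

**Proposition 1.** *Under Assumption 1, fix all parameters except $L$. An $\varepsilon$-optimal policy can be learned*

*(a) from $O(L^d\log L)$ calls to a simulator that accepts any state;*

*(b) from $O(L^{5d})$ episodes, if (1) holds with the supremum over $v\in[-\rho,\rho]^d$ in place of $\mathbb E_v$;*

*(c) from $O(L^d)$ episodes, if the constant may be exponential in $H$.*

*For fixed $d$, the constants in (a) and (b) are polynomial in $A$, $H$ and $1/\varepsilon$. The dependence on $\varepsilon$ in (a) is $\varepsilon^{-(d+2)}$ up to a logarithm.*

Part (b) shows that averaging over visited states is harmless on its own. The cost appears when neighbors are averaged as well. Corollary 1 gives a second remedy and shows that it is sharp: the exponent of $L$ is linear in $d$ exactly when the moment $p$ is at least of order $d$.

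## 6 SCOPE AND LIMITATIONS

The results concern the assumption behind a gradient penalty. They do not analyze the training of a neural world model, and a worst-case lower bound is compatible with gains on benchmarks. Smoothness is measured on transition probabilities, which excludes most deterministic systems.

The exponent is determined only up to constants, with the coefficient of $d^2/p$ between $1/400$ and $2$. We have not optimized these constants, and for $p=2$ the stated lower exponent of $L$ exceeds $d$ only from about $d=700$. The threshold $L_0$ is also large. For growing $p$, the bounds match in their exponent of $L$ but not of $1/\varepsilon$. The procedure of Section 3 searches over cell policies, and we make no claim about its running time.

## 7 CONCLUSION

Bounded Jacobian energy along trajectories is enough to learn an accurate world model and a near-optimal policy without coverage. Given a simulator, it yields the same exponent as a Lipschitz bound. An agent that must explore pays an exponent quadratic in the dimension, because rare transitions can carry fine structure that decides whether a later reward is ever seen.

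## CONTENTS OF THE APPENDIX

| | Section | Contents |
|---|---|---|
| A | Extended related work | Closest results and borrowed ideas |
| B | Proofs of the upper bounds | Lemma 1, Theorem 1, Proposition 1 |
| C | Proof of the lower bound | Lemma 2, Theorem 2 |

## A EXTENDED RELATED WORK

**Smooth MDPs.** Sinclair et al. (2019) and Long et al. (2026) work under Lipschitz conditions. Maran et al. (2024) collect the previously known continuous classes with polynomial horizon dependence into one class, defined by a supremum-norm smoothness bound. Hu & Simchi-Levi (2026) find the minimax regret for Sobolev kernels, in the regime where the norm controls point evaluations. Assumption 1 gives no pointwise control.

**Average smoothness.** Ashlagi et al. (2021) and Hanneke et al. (2023) study regression under a bound on the expected local slope. Their slope is a supremum over neighbors, so its counterpart here is Proposition 1(b).

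**Misspecification.** Guarantees for state aggregation use the worst error within a cell, either uniformly (Dong et al., 2019) or averaged over cells (Agarwal et al., 2020). Li & Yang (2023) allow an error that is small in expectation under each policy, but their bound multiplies it by the square root of the eluder dimension. On a grid of side $1/n$ the product has order $n^{d/2-1}$, which does not vanish for $d\ge2$. Du et al. (2020) and Amortila et al. (2024) study when such amplification is unavoidable for a given function class. Theorem 2 differs in that the learner may choose any representation, and the instance must be smooth at all scales at once.

**Other separations.** Wang et al. (2021) separate simulators from online access under linear realizability. Golowich et al. (2024) separate exploration from prediction computationally. Theorem 2 is information-theoretic.

**Borrowed tools.** The upper bound combines the explore-or-stop argument of Kearns & Singh (2002) with an approximate form of coverability (Xie et al., 2023). Viewing an agent as a prover facing public coins goes back to Papadimitriou (1985). Propagating a false claim through a random evaluation is the mechanism of sum-check (Lund et al., 1992). Merging claims along a curve or line appears in Arora et al. (1998) and Goldwasser et al. (2008). Hiding a latent state in a random partition of a large observation space is common in lower bounds (Jia et al., 2023; Krishnamurthy et al., 2025). What is new here is the gap between parts (b) and (c) of Lemma 2 at small memory, and its realization within an energy budget.

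## B PROOFS OF THE UPPER BOUNDS

### B.1 GRADIENTS CONTROL FINITE DIFFERENCES

For a nonnegative $C^1$ function $F$, put $I[F]=|\nabla F|^p/F^{p-1}$. Where $F=0$ the gradient also vanishes, and we set $I[F]=0$. Hölder's inequality gives, for any mixture,
$$I\Big[\int F_z\,\lambda(dz)\Big]\le\int I[F_z]\,\lambda(dz). \tag{4}$$
The same holds for finite sums with nonnegative weights, and for gradients in a subset of the variables.

*Proof of Lemma 1.* Fix $\pi$ and $h$, and let $F$ be the density of $s_h$. Assumption 2 and (4) give $\int I[F]\le L^p$. Let
$$G(s)=\max_a\int|\nabla_sP_h(s'\mid s,a)|\,ds',$$
a bounded function. Apply (2) to the policy that follows $\pi$ and plays the maximizing action at step $h$. Jensen's inequality then gives $\int FG^p\le L^p$.

Fix $v$, and put $D_s(t)=\max_a\mathrm{TV}(P_h(\cdot\mid s+tv,a),P_h(\cdot\mid s,a))$. This function is Lipschitz, with $D_s(0)=0$, $D_s\le1$ and $|D_s'(t)|\le|v|G(s+tv)$ almost everywhere.

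Let $w=(F+\kappa)^{1/p}$ with $\kappa>0$. Differentiating $w(s+tv)D_s(t)$ in $t$ gives
$$w(s)D_s(1)\le|w(s+v)-w(s)|+w(s+v)D_s(1)\le|v|\int_0^1\big(2|\nabla w|+wG\big)(s+tv)\,dt .$$
Take $L^p(ds)$ norms, use $\|\nabla w\|_p\le L/p$, and let $\kappa\to0$. We obtain $(\mathbb E_\pi D_{s_h}(1)^p)^{1/p}\le3L|v|$. Finally, $|v|\le\sqrt d\,\rho$. □

### B.2 PROOF OF THEOREM 1

We use two standard facts.

- **Simulation.** Run one policy in two MDPs with the same initial law. The TV distance between the trajectory laws is at most the sum of the expected one-step TV distances, with expectations taken in either MDP. This follows by coupling the runs until they first differ.
- **Concentration.** The empirical law of $R$ independent draws from $k$ symbols has $\ell_1$ error at least $\tau$ with probability at most $2^ke^{-R\tau^2/2}$ (Weissman et al., 2003).

*Step 1: cell averages.* On a grid of side $1/k$, let $\bar P^{(k)}_h(\cdot\mid s,a)$ be the Lebesgue average of $P_h(\cdot\mid\cdot,a)$ over the cell of $s$. Put
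$$\xi_h^{(k)}(s)=\max_a\mathrm{TV}\big(P_h(\cdot\mid s,a),\bar P_h^{(k)}(\cdot\mid s,a)\big).$$
The cell occupies a fraction $2^{-d}$ of $s+[-1/k,1/k]^d$. Apply Jensen's inequality and (1), with the maximizing action played at step $h$. For every policy,
$$\mathbb E_\pi\,\xi^{(k)}_h(s_h)^p\le\delta_k^p,\qquad\delta_k:=2^{d/p}L/k. \tag{5}$$

By simulation, replacing $P$ by $\bar P^{(k)}$ changes every value by at most $H^2\delta_k$. The averaged MDP has an optimal policy that depends only on the step and the cell.

Write $\bar P,\xi,\delta$ for these objects at $k=n$. Our parameters satisfy
$$\delta_{n_0}\le\frac{\gamma}{16H},\qquad J^{1/p}\delta\le\frac{\gamma}{16H},\qquad AJ\tau=\frac\gamma{16H}. \tag{6}$$

*Step 2: an approximate envelope.* Let $d^\pi_h$ be the true law of the fine cell at step $h$. Let $w_1$ be the cell law of $\nu$. Let $w_{h+1}$ be the sum, over all coarse cells and actions, of the fine-cell laws of $\bar P_h^{(n_0)}$. Each $w_h$ has mass at most $An_0^d$.

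By (5), $d_{h+1}^\pi$ is within $\delta_{n_0}$ in TV of a mixture of these laws, and any such mixture is at most $w_{h+1}$. Thus for all $\pi$ and $h$,
$$\sum_c\big(d_h^\pi(c)-w_h(c)\big)_+\le\delta_{n_0}. \tag{7}$$

*Step 3: the model error.* With probability at least $1-\zeta$, each of the at most $JHA$ empirical laws has $\ell_1$ error at most $\tau$. Assume this from now on.

Consider the start of any round, and let $\pi_1,\pi_2,\dots$ be the policies used so far. Let $Q_{h,a}$ be the sum of the true laws that $\widehat Q_{h,a}$ estimates. Its row sums are $\mu_h=\sum_jd_h^{\pi_j}$ for every $a$. Let $\widetilde P$ be $Q$ with its rows normalized, and set $\widetilde P=\bar P$ on zero rows. In this step and the next, kernels are compared through their laws on outcomes.

For nonnegative vectors $Q$ and $Q'$, the TV distance between their normalizations, multiplied by $\|Q\|_1$, is at most $\|Q-Q'\|_1$. Hence
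$$\sum_c\mu_h(c)\max_a\mathrm{TV}\big(\widehat P_h(\cdot\mid c,a),\widetilde P_h(\cdot\mid c,a)\big)\le AJ\tau .$$

The kernel $\widetilde P_h(\cdot\mid c,a)$ is an average of true kernels, weighted by the visits of $\pi_1,\pi_2,\dots$ to $c$. By Jensen's inequality and (5),
$$\sum_c\mu_h(c)\max_a\mathrm{TV}\big(\widetilde P_h(\cdot\mid c,a),\bar P_h(\cdot\mid c,a)\big)^p\le\sum_j\mathbb E_{\pi_j}\xi_h(s_h)^p\le J\delta^p .$$

Let $\mathrm{err}_h(c)=\max_a\mathrm{TV}(\widehat P_h(\cdot\mid c,a),\bar P_h(\cdot\mid c,a))$. For a law $\alpha$ on cells, let $W_h(\alpha)=\sum_c(\alpha(c)-\widehat\mu_h(c))_+$.

Split $\alpha=\min(\alpha,\mu_h)+(\alpha-\mu_h)_+$. The second part has mass at most $W_h(\alpha)+J\tau$. The first part has mass at most $1$, so Hölder's inequality and the last two displays apply to it. Therefore
$$\sum_c\alpha(c)\,\mathrm{err}_h(c)\le W_h(\alpha)+\beta,\qquad\beta:=(A+1)J\tau+J^{1/p}\delta. \tag{8}$$
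By (6), $\beta+\delta\le\gamma/(4H)$.

*Step 4: the procedure stops.* Suppose the round selects $\pi$, and put $W^\star=\max_hW_h(d_h^\pi)$. Use simulation with expectations in the true MDP. Together with (5) and (8), it gives $\mathrm{TV}(\widehat d_h^\pi,d_h^\pi)\le H(\delta+\beta+W^\star)$ for all $h$. Since $W_h$ is $1$-Lipschitz in TV,
$$\gamma<W^\star+H(\delta+\beta+W^\star)\le2HW^\star+\gamma/4 .$$
Thus $W^\star\ge\gamma/(4H)$.

The potential $\Phi=\sum_{h\le H}\sum_c\min(\mu_h(c),w_h(c))$ is at most $HAn_0^d$. For nonnegative numbers $x,\mu,w$,
$$\min(\mu+x,w)-\min(\mu,w)\ge(x-\mu)_+-(x-w)_+ .$$
Apply this at the step attaining $W^\star$, and note that no other term of $\Phi$ decreases. By (6) and (7), the round increases $\Phi$ by at least $W^\star-J\tau-\delta_{n_0}\ge\gamma/(8H)$. By the choice of $J$, this cannot happen $J$ times. So the procedure stops because no policy passes its test.

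*Step 5: accuracy and cost.* At that time $W_h(\widehat d_h^\pi)\le\gamma$ for every cell policy and every step. Use simulation with expectations in $\widehat P$. By (8), rollouts of $\widehat P$ and $\bar P$ are within $H(\gamma+\beta)$ in TV. Rollouts of $\bar P$ and $P$ are within $H\delta$. By Step 1, the returned policy has suboptimality at most $2H^2(\gamma+\beta+\delta)\le\varepsilon$.

The number of episodes is at most $JHAR$, and substituting the parameters gives the stated bound. As a function of $L$, we have $J=O(L^d)$ and $N=O(L^{d+d^2/p})$, and the count is $O(J^3N^2)$. □

### B.3 PROOF OF PROPOSITION 1

For (a) and (c), use a grid of side $1/k$ with $k=\lceil4\cdot2^{d/p}H^2L/\varepsilon\rceil$. By Step 1 above, passing to this grid loses at most $2H^2\delta_k\le\varepsilon/2$.

(a) A query at a uniform point of a cell is a sample from $\bar P^{(k)}$. Run backward induction with $O(H^4\varepsilon^{-2}\log(HAk^d/\zeta))$ fresh samples for each step, cell and action. By Hoeffding's inequality every backup is accurate to $\varepsilon/(4H)$. The resulting policy is $\varepsilon/2$-optimal in the averaged MDP.

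(b) Under the stronger assumption, (5) holds for any mixture of the kernels within a cell. In particular it holds for the mixture that defines $\widetilde P$. Repeat Steps 3–5 with $\widetilde P$ in place of $\bar P$. The term $J^{1/p}\delta$ disappears from (8), so $n=n_0$ suffices and $J^3N^2=O(L^{5d})$.

(c) Play uniform actions and use importance weighting, as in Kearns et al. (1999). The weighted return of a cell policy lies in $[0,HA^H]$, and there are $A^{Hk^d}$ cell policies. By Hoeffding's inequality, $O(H^3A^{2H}k^d\varepsilon^{-2}\log(A/\zeta))$ episodes estimate all their values to within $\varepsilon/4$. □

## C PROOF OF THE LOWER BOUND

### C.1 PROOF OF LEMMA 2

The polynomial $f\circ\Gamma$ has degree at most $3(m-1)m<\Delta$.

(a) Table $0$ is true because $f(0)=0$. If the source row is clean, choosing $z_l=f(\Gamma(t_l))$ for $l>m$ gives $g=f\circ\Gamma$. The new claim is then true.

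(b) If the source row is not clean, then $g\ne f\circ\Gamma$ whatever the agent chooses. Conditionally on the past, the new claim is true with probability at most $\Delta/(q-m)\le6m^2/q$.

Condition on the history up to a table that is not good. Fix a set $S$ of $m/2$ of its rows that are not clean. If the next table is good, it has a set $S'$ of $m/2$ clean rows. Then all $m^2/4$ entries in $S'\times S$ are true, although none has a clean source row. For fixed $S'$ this has probability at most $(6m^2/q)^{m^2/4}$. Sum over at most $2^m$ sets $S'$ and over the $m$ tables.

(c) The points $\Gamma(t)$ depend only on the environment's draws. In the Lagrange formula for $\Gamma(t)$, the coefficient of $y_{m+1}$ is nonzero because $t\notin\{t_1,\dots,t_m\}$. Each new point is therefore uniform given the earlier ones. So the $m^3$ points are independent and uniform on $\mathbb F^3$.

Fix $m/2$ rows in each of the $m$ tables. There are at most $2^{m^2}$ such choices, and each specifies $m^3/2$ entries. Let $Z$ be the rank of the evaluation functionals on $\mathcal F$ at their points. Given the play, all these claims are true with probability at most $q^{-Z}$.

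Reveal the points in order. The rank stays below $\dim\mathcal F$, so some nonzero member of $\mathcal F$ vanishes at all earlier points. A nonzero polynomial of total degree $D$ vanishes at a uniform point with probability at most $D/q$ (Schwartz, 1980). Hence the next point fails to raise the rank with probability at most $3(m-1)/q$. It follows that
$$\mathbb E\,q^{-Z}\le\Big(\frac{3(m-1)}q+\frac1q\Big)^{m^3/2}\le(3m/q)^{m^3/2}.$$
A union bound over the choices of rows finishes the proof. □

### C.2 PROOF OF THEOREM 2

Below, $C$ denotes constants depending only on $d$ and $p$, and $o(1)$ refers to $\Lambda\to\infty$. Since $\Lambda\ge L$, each requirement that $\Lambda$ be large is met by the choice of $L_0$.

*Step 1: sizes.* From (3) and the choice of $q$, we have $q^{m^2}=\Lambda^{d_1/11+o(1)}$. Hence
$$\eta=\Lambda^{-d_1/44+o(1)},\qquad K=\Lambda^{d_2-d_1/44+d_1d_2/(44p)+o(1)},\qquad q^{m^3/2}=\Lambda^{md_1/22+o(1)} .$$
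For $d\ge2$ we have $d/2\le d_1\le2d_2$, $d_2\ge d/3$ and $d_1d_2\ge2d^2/9$. Therefore
$$K\ge\Lambda^{7d/22+d^2/(198p)-o(1)},\qquad q^{m^3/2}\ge\Lambda^{d^2/11-o(1)}. \tag{9}$$

Each entry of a table takes $2+(\Delta-m)\log_2q$ moves. So
$$H_0\le3m^5\log_2q\le\tfrac3{11}m^3d\log_2\Lambda\le20d^4\log_2\Lambda\le H .$$

*Step 2: marks are rare under every policy.* Fix an instance. Let $E$ be the union of the closed supports of $\chi_j$ over $j\in B$. Its volume is at most $4^dK/U\le4^d\eta$.

In an active episode, $x$ is always decoded correctly, so the configurations follow the game. Suppose no recovery occurs, and let $h\le H_0$ be the first time that $u_h\in E$. Then either $h=1$ or step $h-1$ was unmarked. In both cases $u_h$ was drawn uniformly. By Lemma 2(b) and a union bound, every policy satisfies
$$\Pr\big(u_h\in E\text{ for some }h\le H_0\ \big|\ \text{active}\big)\le C\eta+H_04^d\eta\le CH_0\eta=o(1). \tag{10}$$
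A marked step sends $u$ into $E$, so (10) also bounds the probability of a mark.

The policy of Lemma 2(a) is rewarded in every active episode that avoids $E$. Hence $V^\star\ge3\varepsilon$.

*Step 3: the energy.* Since $\varphi^{1/p}$ is smooth, and at most $2^d$ of the $\chi_j$ are nonzero at any point,
$$\int I[e_\circ]\le C,\qquad\int I[e_c]\le Cn_x^p,\qquad\int I[U\chi_j]\le Cn_u^p,\qquad\sup_u\sum_jI[\chi_j](u)\le Cn_u^p .$$

Consider first the gradient in the current state. In an inactive episode, and after step $H_0$, the kernel is constant near the current state. In an active episode each $\psi_c$ equals $0$ or $1$ at the current $x$, which is an extreme value, so the $x$-gradient vanishes. The $u$-gradient vanishes outside $E$, because all $j\notin B$ lead to the same law.

For $u\in E$, write the density as $\sum_j\chi_j(u)F_j(s')$ with probability densities $F_j$. By (4), the conditional $p$-th moment of $|\nabla_u\log P_h|$ is at most $\sum_jI[\chi_j](u)\le Cn_u^p$. With (10), this gives
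$$\mathbb E_\pi|\nabla_s\log P_h|^p\le C\varepsilon H_0\eta\,n_u^p .$$

Now consider the gradient in the next state. The next state has a mixture of the densities $e_\circ(x')$, $e_{c'}(x')$ and $e_{c'}(x')\,U\chi_{j'}(u')$. The second kind occurs only in active episodes, and the third only at marked steps. By (4) and (10),
$$\mathbb E_\pi|\nabla_{s'}\log P_h|^p\le C+C\varepsilon n_x^p+C\varepsilon H_0\eta\,n_u^p .$$
The same bound holds for the initial law.

We have $\eta n_u^p\le Cn_x^p$, $\varepsilon n_x^p\le L^p/\log^{2p}\Lambda$ and $H_0\le C\log\Lambda$. So the energies in Assumption 2 are at most
$$C+CL^p/\log\Lambda\le\big(L/(3\sqrt d)\big)^p$$
for $L\ge L_0$. By Lemma 1, every instance satisfies both assumptions with constant $L$.

*Step 4: the marks cannot be seen.* Draw $f$ and $b_1,\dots,b_K$ independently and uniformly. Let an algorithm run for $T\le\Lambda^{d/7+d^2/(400p)}$ episodes and return $\widehat\pi$. Append one episode of $\widehat\pi$ that starts active. Let $\omega$ be the probability that any of these $T+1$ episodes is rewarded.

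Steps after $H_0$ do not depend on the instance. Number the other steps of all episodes consecutively as $\sigma=1,\dots,M$, where $M=(T+1)H_0$. Draw in advance the index $i_\sigma$ that step $\sigma$ will use if it is marked. These indices are distinct except with probability $M^2/(2K)$. Condition on a sequence of distinct values.

Define a modified experiment with the same random inputs. At step $\sigma$ it computes $B$ without the centers $b_{i_\sigma},\dots,b_{i_M}$. By induction on $\sigma$, those centers have not been used by the time step $\sigma$ decides whether it is marked. They are therefore uniform and independent of $f$ and of everything that has happened up to that decision. This has two consequences.

First, the grid point $j$ drawn at step $\sigma$ is within distance $1$ of an omitted center with probability at most $3^dM/U$. Unless this happens at some step, the original and modified experiments coincide. They differ with probability at most $3^dM^2/U$.

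Second, in the modified experiment $j'$ is conditionally uniform whether or not the step is marked. Since $\sum_j\chi_j=1$, the new $u'$ is uniform and independent of $f$, of $x'$ and of the past.

*Step 5: no reward is found.* Marks still persist in the modified experiment, because step $\sigma+1$ uses the center $b_{i_\sigma}$. So no reward occurs before the first episode in which all tables are good.

Define the null MDP to play the same game, draw each $u$ uniformly, and always use the idle law at step $H_0$. It does not depend on $f$. By Step 4, until the game of that first episode is complete, $f$ and the observations have the same joint law in the modified experiment as in the null MDP. Lemma 2(c) applies to each active episode of the null MDP. Thus
$$\omega\le\frac{M^2}{2K}+\frac{3^dM^2}{U}+(T+1)\,2^{m^2}(3m/q)^{m^3/2}.$$

We have $M^2\le\Lambda^{2d/7+d^2/(200p)+o(1)}$ and $U\ge K$. Since $2/7<7/22$, the first two terms tend to zero by (9). The third also tends to zero by (9), because $d/7+d^2/400<d^2/11$ for $d\ge2$. Hence $\omega\le1/8$ for $L\ge L_0$.

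Inactive episodes earn nothing, so $\mathbb E\,V^{\widehat\pi}\le4\varepsilon\omega\le\varepsilon/2$. By Step 2, an $\varepsilon$-optimal policy has value at least $2\varepsilon$. By Markov's inequality, the success probability averaged over the family is at most $1/4$. It is therefore at most $1/4$ on some instance. □
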